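# Slicing Restores Likelihood Regularity in Structural Models of Sufficient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical likelihood theory fails in structural models that are stochastically singular or have parameter-dependent supports. This paper shows that slicing alone can restore it. For distributions of dimension greater than $m+4$ with enough moments, we prove that the root mean square Hellinger distance between random $m$-dimensional projections is at most a constant times the 4-Wasserstein distance. The threshold $m+4$ cannot be lowered. A model consisting of such distributions becomes differentiable in quadratic mean once it is sliced, provided it is Lipschitz in the Wasserstein distance and its smooth moments are differentiable. For identified models and random samples, the posterior based on the sliced likelihood is then asymptotically normal. Stacking observations into blocks reduces the requirement to any positive dimension. When densities are bounded, it suffices to discard five random directions from each block. As the blocks grow, the asymptotic variance tends to the Cramér–Rao bound if the original model is regular, and to zero in the one-sided and two-sided uniform models with a jump.

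**Keywords:** Differentiability in Quadratic Mean; Fisher Information; Parameter-Dependent Support; Random Projection; Sliced Divergence; Stochastic Singularity.

**JEL Codes:** C11; C13; C18

## 1 Introduction

Many structural models do not have a regular likelihood. In asset pricing and DSGE models, a few shocks drive many observables, so different parameter values can give mutually singular distributions. In auction and search models, the density jumps at a point that moves with the parameter. The limit theory of likelihood procedures is then non-normal, and it changes form when the jump vanishes, see Hirano and Porter [2003] and Chernozhukov and Hong [2004].

Fan and Park [2021] trace these difficulties to the lack of smoothness of the Kullback–Leibler (KL) and Jensen–Shannon (JS) divergences. Their remedy makes two changes at once. The divergence is replaced by a Wasserstein or Cramér distance, and the data are replaced by their projections, or slices. The resulting estimators are asymptotically normal in both kinds of model, see also Fan and Park [2024], but no efficiency property is claimed for them. Slicing is introduced there for computational reasons. However, Remark 4.1 of Fan and Park [2021] notes that in one singular example it also makes the Cramér distance smoother.

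This paper asks how far that smoothing goes, and finds that it can restore likelihood theory itself. Let $V$ be a uniformly distributed projection onto $m$ dimensions, and call the law of $(V,VZ)$ the *sliced model*. Say that a distribution has dimension at least $s$ if balls of radius $\varepsilon$ have probability at most $K\varepsilon^s$.

The first result is an inequality. For two distributions of dimension at least $s>m+4$ with enough moments, the sliced Hellinger distance is bounded by a constant times the $q$-Wasserstein distance whenever

$$\frac1q+\frac1{s-m}<\frac12 .$$

The distributions need not have densities or smooth supports, and they may be mutually singular. The inequality fails when the left side exceeds $1/2$.

The second result concerns parametric families of such distributions. If the family is Wasserstein–Lipschitz and its smooth moments are differentiable, then the sliced model is differentiable in quadratic mean (DQM). For an identified model and a random sample, this yields local asymptotic normality, a Bernstein–von Mises theorem, and valid confidence intervals. For piecewise smooth models with bounded support and $q>4$, dimension $m+4$ already gives DQM at almost every parameter value. Dimension $m+3$ does not, even for a sphere.

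The third result is that the loss of information can be made arbitrarily small when densities are bounded. Divide a random sample into blocks and discard five random directions from each block. Under the same Lipschitz, differentiability and identification assumptions, and with moments of all orders, the remaining data follow a regular model whether or not the density jumps. As the block length grows, the asymptotic variance becomes no larger than that of any estimator based on smooth moments. It converges to the Cramér–Rao bound when the original model is regular.

These results are related to three literatures. First, the theory of projections begun by Marstrand [1954], Kaufman [1968] and Mattila [1975] shows that a measure of dimension greater than $m$ has almost all of its $m$-dimensional projections absolutely continuous. Peres and Schlag [2000] give the Sobolev regularity of the projected densities. Those estimates are linear, whereas Fisher information depends on how a density approaches zero. Goldfeld et al. [2022] bound the Fisher information of random projections by that of the original vector, which is infinite in the models of interest here. Bobkov et al. [2014] characterize when equally weighted i.i.d. sums eventually have finite Fisher information. Our bound needs neither independence nor the Fourier decay that their characterization involves.

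Second, Arjovsky et al. [2017] show that the JS divergence of a singular generative model can be discontinuous where the Wasserstein distance is Lipschitz. Adding noise is a known cure, see Arjovsky and Bottou [2017], and it requires a noise distribution and a scale. Neyshabur et al. [2017] propose random projections instead, and support the proposal by experiments and a volume calculation for Gaussian mixtures. Nadjahi et al. [2020] study properties that a sliced divergence inherits from its base divergence. We establish a property that the base divergence lacks. Earlier bounds on strong distances in terms of Wasserstein distances, such as Chae and Walker [2020], assume smooth densities.

Third, Chernozhukov and Hong [2004] justify Bayes procedures when the jump is bounded away from zero, and obtain the rate $T$. With a fixed block length our rate is only $\sqrt T$, but one normal theory covers models with and without jumps, as well as singular models.

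The proofs use three known ideas. They are Kaufman's Fourier method, the inequality of Glaeser [1963] for nonnegative functions in the Sobolev form of Lions and Villani [1995], and the Monge–Mather shortening principle described in Chapter 8 of Villani [2009].

Section 2 gives the assumptions and examples. Section 3 states the inequality, and Section 4 shows in what sense it is sharp. Section 5 develops the likelihood theory. Section 6 treats blocks and efficiency, and Section 7 concludes. Longer proofs are in the appendices.

## 2 The Framework and Three Examples

Let $\mu_\psi$ be the distribution of $Z\in\mathbb R^d$, where $\psi$ lies in a compact convex set $\Psi\subset\mathbb R^{d_\psi}$. The true value $\psi_0$ is an interior point. For $q<\infty$, let $\mathcal W_q(\mu,\nu)$ be the infimum of $(\mathbb E|Z-Z'|^q)^{1/q}$ over couplings of $\mu$ and $\nu$. Let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives.

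**Definition 2.1.** *A probability measure $\mu$ on $\mathbb R^d$ belongs to $\mathcal P(s,r,K)$ if $\int|z|^r\,d\mu\le K$ and*

$$\mu\{z:|z-z_0|\le\varepsilon\}\le K\varepsilon^s\quad\text{for all }z_0\in\mathbb R^d,\ \varepsilon>0. \tag{2.1}$$

Inequality (2.1) holds for some $K$ if any $s$ coordinates of $Z$ have a bounded joint density. The other coordinates are then unrestricted.

**Assumption 2.1.** *$\mu_\psi\in\mathcal P(s,r,K)$ for all $\psi\in\Psi$.*

**Assumption 2.2.** *$\mathcal W_q(\mu_\psi,\mu_{\psi'})\le K|\psi-\psi'|$ for all $\psi,\psi'\in\Psi$.*

**Assumption 2.3.** *For each $\varphi\in C_b^\infty(\mathbb R^d)$, the map $\psi\mapsto\int\varphi\,d\mu_\psi$ is differentiable at $\psi_0$. Its gradient there is denoted by $\dot\mu(\varphi)$.*

**Example 2.1 (Generative Models).** Let $Z=L(H,\psi)$, where the law of $H$ does not depend on $\psi$. Suppose $|L(H,\psi)-L(H,\psi')|\le M(H)|\psi-\psi'|$ with $\mathbb E M(H)^q<\infty$. Then Assumption 2.2 holds. If $L(H,\cdot)$ is almost surely differentiable at $\psi_0$, Assumption 2.3 follows by dominated convergence. No smoothness in $H$ is needed.

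**Example 2.2 (Singular State Space Models).** Let the vector $Y_t$ be a function of a scalar stationary Markov state, and suppose the state is a Lipschitz function of $Y_t$. If the stationary and transition densities of the state are bounded, then $(Y_t,\dots,Y_{t-B+1})$ satisfies (2.1) with $s=B$, whatever the number of observables.

**Example 2.3 (Parameter-Dependent Supports).** Section 4 of Fan and Park [2021] studies two uniform models. The one-sided model is $U[0,\psi]$ with $\Psi\subset(0,\infty)$. The two-sided model has density $1/(4\psi)$ on $[0,\psi]$ and $3/(4(1-\psi))$ on $(\psi,1]$, with $\Psi\subset(0,1)$. Both have bounded densities and quantile functions that are affine in $\psi$. Hence Assumptions 2.1 to 2.3 hold with $s=1$ and all $q$ and $r$.

## 3 Sliced Divergences and the Wasserstein Distance

### 3.1 The Sliced Model

Fix $1\le m<d$. Let $\mathbb V$ be the set of $m\times d$ matrices with orthonormal rows, and let $\varsigma$ be the uniform distribution on it. When $m=1$, $\mathbb V$ is the unit sphere. Let $\lambda$ be the product of $\varsigma$ and Lebesgue measure on $\mathbb R^m$.

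For a finite signed measure $\nu$, write $f[\nu](V,y)$ for the density at $y$ of the push-forward $V_\sharp\nu$, when it exists. The sliced model has the $\lambda$-densities $p_\psi=f[\mu_\psi]$. With $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, define

$$\mathcal{SH}^2(\mu,\nu)=\int H^2(V_\sharp\mu,V_\sharp\nu)\,d\varsigma(V),\qquad \mathcal{SJS}(\mu,\nu)=\int JS(V_\sharp\mu,V_\sharp\nu)\,d\varsigma(V).$$

The integrand of the JS divergence can be written as

$$\frac p2\log\frac{2p}{p+p'}+\frac{p'}2\log\frac{2p'}{p+p'}=w(p,p')\,(\sqrt p-\sqrt{p'})^2, \tag{3.1}$$

where $w$ is bounded and tends to $1/2$ as $p'/p\to1$.

For a finite positive measure on $\mathbb R^m$ with density $f\in W^{1,1}$, let $J=\int|\nabla f|^2/f$ be its Fisher information for location, with $0/0=0$. For any other finite positive measure, let $J=\infty$.

### 3.2 The Main Inequality

**Condition 3.1.** *The exponents satisfy $r\ge2$, $2<q<\infty$, $s>m+4$, and*

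$$\frac1q+\frac{1+m/r}{s-m}<\frac12 .$$

Given $s>m+4$, the condition holds with $q=4$ and all large $r$. If $s\ge m+5$, it holds with $q=4$ and any $r>4m$.

**Theorem 3.1.** *Under Condition 3.1, there is a constant $C=C(d,m,s,r,q,K)$ such that the following hold for all $\mu,\nu\in\mathcal P(s,r,K)$.*

*(i) $\int J(V_\sharp\mu)\,d\varsigma(V)\le C$.*

*(ii) $\mathcal{SH}(\mu,\nu)\le C\,\mathcal W_q(\mu,\nu)$ and $\mathcal{SJS}(\mu,\nu)\le C\,\mathcal W_q^2(\mu,\nu)$.*

Without slicing, (ii) is false. Parallel translates of a flat singular distribution are at maximal Hellinger distance, however small the translation.

**Remark 3.1.** The Cantor distribution satisfies (2.1) with $s=\log2/\log3>5/8$. By (i), almost every weighted sum of eight independent Cantor variables has finite Fisher information. An equally weighted sum of any number of them does not even have a density, since its characteristic function does not vanish at infinity. The averaging over directions is therefore essential.

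## 4 A Lattice Model and a Spherical Model

### 4.1 The Lattice Model

The first example shows that the relation between $q$ and $s$ cannot be improved.

**Proposition 4.1.** *Let $m<s\le d$ and $1/q+1/(s-m)>1/2$. There are probability measures $\mu_n,\nu_n$, supported in a fixed ball and satisfying (2.1) with a fixed $K$, such that $\mathcal{SH}(\mu_n,\nu_n)/\mathcal W_q(\mu_n,\nu_n)\to\infty$.*

*Proof.* Let $\delta=1/n$, and let $e_1$ be the first unit vector. Place a ball of radius $\delta/10$ at each point of $\delta\{1,\dots,n\}^m\times\{0\}$. Let $\mu_n$ spread mass $\delta^s$ uniformly on each of these balls, and spread the remaining mass $1-\delta^{s-m}$ uniformly on the unit ball centered at $10m\,e_1$. Obtain $\nu_n$ by translating the small balls by $\delta e_1/2$.

Inside any ball of radius $\varepsilon$, the small balls contribute at most $C\delta^s(\varepsilon/\delta)^d$ if $\varepsilon\le\delta$, and at most $C\delta^s(\varepsilon/\delta)^m$ otherwise. Thus (2.1) holds uniformly in $n$. Also, $\mathcal W_q(\mu_n,\nu_n)\le\delta^{1+(s-m)/q}$.

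Suppose $V$ is within operator norm $1/10$ of $(I_m,0)$, an event of positive probability. The projected original centers are then at least $0.45\delta$ from the projected translated centers. The projected small balls also miss the projected unit ball. Hence some set has probability $\delta^{s-m}$ under $V_\sharp\mu_n$ and zero under $V_\sharp\nu_n$. It follows that $\mathcal{SH}^2\ge c\,\delta^{s-m}$, so the ratio is at least $c\,\delta^{(s-m)(1/2-1/q)-1}\to\infty$. □

For bounded supports and $2<q\le4$, Theorem 3.1 and Proposition 4.1 identify the critical dimension as $m+2q/(q-2)$. It equals $m+4$ when $q=4$.

### 4.2 The Spherical Model

The second example shows that smoothness cannot replace dimension.

**Proposition 4.2.** *Let $\mu_\psi$, $\psi\in[1,2]$, be uniform on the sphere of radius $\psi$ in $\mathbb R^{m+4}\subset\mathbb R^d$. Assumptions 2.1 to 2.3 hold with $s=m+3$ and all $q$ and $r$. However, for every $\psi\in(1,2)$,*

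$$\mathcal{SH}(\mu_{\psi+h},\mu_\psi)/|h|\to\infty\quad\text{as }h\to0.$$

*Proof.* The sphere has dimension $m+3$, and Example 2.1 applies with $Z=\psi H$. For almost every $V$, the restriction of $V$ to $\mathbb R^{m+4}$ has rank $m$. After an invertible linear map that does not depend on $\psi$, the vector $VZ$ then has density

$$g_\psi(y)=c_m\psi^{-m}\big(1-|y|^2/\psi^2\big)_+ .$$

By Fatou's lemma, the lower limit of $\mathcal{SH}^2/h^2$ is at least $\frac14\int_{|y|<\psi}(\partial_\psi g_\psi)^2/g_\psi$. This integral is infinite, because $g_\psi$ vanishes linearly at $|y|=\psi$ while $\partial_\psi g_\psi$ has a nonzero limit there. □

## 5 Asymptotic Theory

### 5.1 Differentiability in Quadratic Mean

The sliced model is DQM at $\psi_0$ if there is a score $\ell$ such that

$$\int\Big(\sqrt{p_{\psi_0+h}}-\sqrt{p_{\psi_0}}-\tfrac12h^\top\ell\,\sqrt{p_{\psi_0}}\Big)^2d\lambda=o(|h|^2).$$

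Its information matrix is then $\mathcal I=\int\ell\ell^\top p_{\psi_0}\,d\lambda$.

**Theorem 5.1 (Regularity of the sliced model).** *Suppose Assumptions 2.1 and 2.2 and Condition 3.1 hold.*

*(i) The map $\psi\mapsto\sqrt{p_\psi}\in L^2(\lambda)$ is Lipschitz, and the sliced model is DQM at Lebesgue almost every $\psi$.*

*(ii) Under Assumption 2.3, it is DQM at $\psi_0$, and*

$$\mathcal{SJS}(\mu_{\psi_0+h},\mu_{\psi_0})=\tfrac18\,h^\top\mathcal I h+o(|h|^2).$$

Slicing thus turns differentiability of smooth moments into Le Cam's regularity condition. The theorem concerns only the law of $Z$, so it also applies to stacked lags of a time series. In Example 2.2, six consecutive observations supply the dimension needed for one-dimensional slices.

### 5.2 Piecewise Smooth Models

Theorem 5.1 and Proposition 4.2 leave one integer dimension undecided. We settle it for models of the following type.

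**Condition 5.1.** *Let $k=m+4\le d$. Each $\mu_\psi$ is a sum of at most $K$ measures. Each of these is the image, under a map $x\mapsto O(x,G(x))$, of a measure on $[-K,K]^k$ with density at most $K$. Here $O$ is an orthogonal matrix, and $G:\mathbb R^k\to\mathbb R^{d-k}$ has a derivative that is bounded by $K$ and $K$-Lipschitz.*

The densities on the pieces may be discontinuous, and all pieces may depend on $\psi$. The spherical model satisfies the same condition with $k=m+3$.

**Theorem 5.2.** *Under Condition 5.1 and Assumption 2.2 with $q>4$, the conclusion of Theorem 5.1(i) holds.*

### 5.3 Estimation and Inference

**Assumption 5.1.** *The map $\psi\mapsto\mu_\psi$ is injective. For each $e\ne0$, there is $\zeta\in\mathbb R^d$ such that $e^\top\dot\mu\big(\exp(\mathrm i\zeta^\top\cdot)\big)\ne0$.*

This identification assumption refers only to the original model.

Let $Z_1,\dots,Z_T$ be a random sample from $\mu_{\psi_0}$. Draw $V_1,\dots,V_T$ independently from $\varsigma$, independently of the sample. The *sliced likelihood* is

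$$L_T(\psi)=\prod_{t=1}^Tp_\psi(V_t,V_tZ_t).$$

Combine it with a prior that has a continuous positive density on $\Psi$, and let $\hat\psi_T$ be the coordinatewise posterior median.

**Theorem 5.3 (Asymptotic normality).** *Suppose Assumptions 2.1 to 2.3, Assumption 5.1 and Condition 3.1 hold. Then $\mathcal I$ is positive definite. With $\Delta_T=T^{-1/2}\sum_t\ell(V_t,V_tZ_t)$, the following hold.*

*(i) For each $h$,*

$$\log\frac{L_T(\psi_0+h/\sqrt T)}{L_T(\psi_0)}=h^\top\Delta_T-\tfrac12h^\top\mathcal Ih+o_p(1).$$

*(ii) The total variation distance between the posterior of $\sqrt T(\psi-\psi_0)$ and $N(\mathcal I^{-1}\Delta_T,\mathcal I^{-1})$ is $o_p(1)$.*

*(iii) $\sqrt T(\hat\psi_T-\psi_0)\xrightarrow{d}N(0,\mathcal I^{-1})$. For $c\neq0$, equal-tailed credible intervals for $c^\top\psi$ have asymptotically exact coverage.*

**Remark 5.1.** The sliced model may still have a parameter-dependent support, and its KL divergence may be infinite. We make no claim about the global maximizer of $L_T$.

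**Remark 5.2.** Suppose the conditional laws of $Y$ given $X=x$ satisfy the assumptions of Theorem 5.1(ii), with constants that do not depend on $x$. Then the model for $(X,V,VY)$ is DQM for any fixed distribution of $X$. Indeed, part (ii) applies for each $x$, and the uniform Lipschitz bound permits dominated convergence in $x$.

## 6 Blocked Samples

### 6.1 Models of Any Positive Dimension

Dimension adds across independent observations. Divide a random sample into $\lfloor T/B\rfloor$ blocks of fixed length $B$, and treat each block as one observation in $\mathbb R^{dB}$.

**Condition 6.1.** *Assumptions 2.2, 2.3 and 5.1 hold with $q=4$. For some $s>0$, Assumption 2.1 holds for every $r$, with $K$ depending on $r$.*

**Corollary 6.1.** *Under Condition 6.1, Theorems 5.1 and 5.3 apply to the blocks whenever $1\le m\le sB-5$.*

### 6.2 Efficiency

Suppose now that $\mu_\psi$ has a density $f(\cdot;\psi)$ that is bounded uniformly in $\psi$, so that $s=d$. Take $m=dB-5$. Let $N$ be a $dB\times5$ matrix whose orthonormal columns span the kernel of $V$, and split it into $d\times5$ submatrices $N_1,\dots,N_B$. The sliced likelihood of a block $z=(z_1,\dots,z_B)$ is

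$$p_\psi(V,Vz)=\int_{\mathbb R^5}\prod_{i=1}^Bf(z_i+N_i\beta;\psi)\,d\beta .$$

In other words, one adds five artificial random regressors to each block and integrates out their coefficients. This has the form of the restricted likelihood of Patterson and Thompson [1971]. The integral is five-dimensional for every $B$.

Let $\mathcal I_B$ be the information in one sliced block. By Corollary 6.1, the posterior median $\hat\psi_{T,B}$ satisfies

$$\sqrt T(\hat\psi_{T,B}-\psi_0)\xrightarrow{d}N(0,\Omega_B),\qquad\Omega_B=B\,\mathcal I_B^{-1}.$$

In the spirit of the variational definition of Fisher information in Huber [1981], let

$$\sigma^2(c)=\inf\big\{\operatorname{Var}_{\psi_0}\varphi(Z):\ \varphi\in C_b^\infty,\ \dot\mu(\varphi)=c\big\}.$$

This is the infimum of the asymptotic variances for $c^\top\psi$ of GMM estimators that match smooth moments.

**Theorem 6.1 (Efficiency).** *Suppose the densities are uniformly bounded, Condition 6.1 holds, and $m=dB-5$.*

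*(i) For every $c$, $\limsup_{B\to\infty}c^\top\Omega_Bc\le\sigma^2(c)$.*

*(ii) If the original model is DQM at $\psi_0$ with information matrix $\mathcal I_0$, then $\Omega_B\to\mathcal I_0^{-1}$.*

**Example 2.3 (Cont'd).** Both uniform models satisfy Assumption 5.1, since their supports are bounded and their means are affine in $\psi$ with slope $1/2$. In both,

$$\dot\mu(\varphi)=a\,\varphi(\psi_0)+O\big(\|\varphi\|_{L^1(\mathbb R)}\big).$$

Here $a=1/\psi_0$ in the one-sided model, and $a=1/(4\psi_0)-3/(4(1-\psi_0))$ in the two-sided model. If $a\ne0$, bumps of fixed height and shrinking width at $\psi_0$ show that $\sigma^2(1)=0$. Hence $\Omega_B\to0$.

At $\psi_0=1/4$, the two-sided model is DQM. Its score is $-4$ to the left of $1/4$ and $4/3$ to the right, so $\Omega_B\to3/16$, the Cramér–Rao bound. The same estimator and the same intervals are used in all these cases.

## 7 Concluding Remarks

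Above an explicit dimension, and under Wasserstein–Lipschitz and moment conditions, random slices of singular and nonregular models have regular likelihoods. For bounded densities, slicing long blocks loses an arbitrarily small fraction of the information in a regular model.

Several questions are not settled here. For $q>4$ and general measures, we do not determine the critical dimension, which lies between $m+3$ and $m+4$. Our inference results are pointwise in $\psi_0$ and cover random samples only. The efficiency theorem lets $T$ grow before $B$, and it does not cover singular models. Extensions to dependent data and to an explicit growth rate for $B$ would both be useful.

## References

Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Martin Arjovsky and Léon Bottou. Towards principled methods for training generative adversarial networks. In *ICLR*, 2017.

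Martin Arjovsky, Soumith Chintala, and Léon Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

Sergey Bobkov, Gennadiy Chistyakov, and Friedrich Götze. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 159, 2014.

Minwoo Chae and Stephen Walker. Wasserstein upper bounds of the total variation for smooth densities. *Statistics & Probability Letters*, 163, 2020.

Victor Chernozhukov and Han Hong. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 72, 2004.

Yanqin Fan and Hyeonseok Park. Minimum sliced distance estimation in structural models. Working paper, 2021.

Yanqin Fan and Hyeonseok Park. Minimum sliced distance estimation in a class of nonregular econometric models. arXiv:2412.05621, 2024.

Georges Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

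Ziv Goldfeld, Kristjan Greenewald, Theshani Nuradha, and Galen Reeves. $k$-sliced mutual information: A quantitative study of scalability with dimension. arXiv:2206.08526, 2022.

Cristian Gutiérrez and Annamaria Montanari. $L^\infty$-estimates in optimal transport for non quadratic costs. *Calculus of Variations and Partial Differential Equations*, 61, 2022.

Keisuke Hirano and Jack Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, 71, 2003.

Peter Huber. *Robust Statistics*. Wiley, 1981.

Robert Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

Pierre-Louis Lions and Cédric Villani. Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, 321, 1995.

John Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society*, 4, 1954.

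Pertti Mattila. Hausdorff dimension, orthogonal projections and intersections with planes. *Annales Academiae Scientiarum Fennicae A I*, 1, 1975.

Vladimir Maz'ya and Tatyana Shaposhnikova. On pointwise interpolation inequalities for derivatives. *Mathematica Bohemica*, 124, 1999.

Kimia Nadjahi, Alain Durmus, Lénaïc Chizat, Soheil Kolouri, Shahin Shahrampour, and Umut Şimşekli. Statistical and topological properties of sliced probability divergences. In *NeurIPS*, 2020.

Behnam Neyshabur, Srinadh Bhojanapalli, and Ayan Chakrabarti. Stabilizing GAN training with multiple random projections. arXiv:1705.07831, 2017.

H. D. Patterson and R. Thompson. Recovery of inter-block information when block sizes are unequal. *Biometrika*, 58, 1971.

Yuval Peres and Wilhelm Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102, 2000.

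Aad van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Proofs in Section 3

By Condition 3.1, we can choose $1/\rho\in(1/2,1)$ slightly below $1-2/(s-m)$, and then choose $b$, so that

$$\gamma:=(s-m)(1-1/\rho)-2>0,\qquad b>m(1-1/\rho),\qquad\frac2q+\frac br<\frac1\rho. \tag{A.1}$$

In particular, $2\rho<q$. Write $\|\cdot\|_\rho$ for the norm of $L^\rho(\lambda)$, and let $\omega(y)=(1+|y|)^b$. Since $1/\omega\in L^{\rho/(\rho-1)}(\lambda)$, Hölder's inequality gives, for every measurable set $E$,

$$\int_E|F|\,d\lambda\le\|\omega F\|_\rho\,\|1_E/\omega\|_{\rho/(\rho-1)}\le C\|\omega F\|_\rho. \tag{A.2}$$

Spatial derivatives of functions of $(V,y)$ are taken in $y$. We use repeatedly that the gradient of a Sobolev function vanishes almost everywhere on the zero set of the function.

### A.1 Preliminary Lemmas

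Let $\kappa$ be a real Schwartz function on $\mathbb R^m$ whose Fourier transform equals 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. Put $\kappa_j(y)=2^{jm}\kappa(2^jy)$, $\eta_0=\kappa_0$, and $\eta_j=\kappa_j-\kappa_{j-1}$ for $j\ge1$. Define

$$f_j[\nu](V,y)=\int\eta_j(y-Vz)\,d\nu(z).$$

**Lemma A.1.** *Let $\mu\in\mathcal P(s,r,K)$ and $g\in L^\rho(\mu)$. For $j\ge0$ and multi-indices $|\alpha|\le2$,*

$$\|\partial^\alpha f_j[g\mu]\|_\rho\le C2^{-\gamma j}\|g\|_{L^\rho(\mu)}.$$

*Hence $f[g\mu]$ exists, equals $\sum_jf_j[g\mu]$, and satisfies $\|\partial^\alpha f[g\mu]\|_\rho\le C\|g\|_{L^\rho(\mu)}$.*

*Proof.* The case $j=0$ follows from Minkowski's inequality. Let $j\ge1$ and $R=2^j$. The operator $g\mapsto\partial^\alpha f_j[g\mu]$ has norm at most $\|\partial^\alpha\eta_j\|_{L^1}\le CR^2$ from $L^1(\mu)$ to $L^1(\lambda)$.

Now let $g\in L^2(\mu)$ and $\nu=g\mu$. For fixed $\xi$, the vector $V^\top\xi$ is uniform on the sphere of radius $|\xi|$ in $\mathbb R^d$. Plancherel's theorem and polar coordinates give

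$$\begin{aligned}
\|\partial^\alpha f_j[\nu]\|_2^2
&\le CR^4\int_{R/2\le|\xi|\le2R}\int|\hat\nu(V^\top\xi)|^2\,d\varsigma\,d\xi\\
&\le CR^{4+m-d}\int_{\mathbb R^d}|\hat\nu(\zeta)|^2e^{-|\zeta|^2/(2R^2)}\,d\zeta\\
&\le CR^{4+m}\iint e^{-R^2|z-z'|^2/2}\,|g(z)g(z')|\,d\mu(z)\,d\mu(z')\\
&\le CR^{4+m-s}\|g\|^2_{L^2(\mu)} .
\end{aligned}$$

The last step uses $2|g(z)g(z')|\le|g(z)|^2+|g(z')|^2$ and (2.1). By the Riesz–Thorin theorem, the norm from $L^\rho(\mu)$ to $L^\rho(\lambda)$ is at most $CR^{2-(s-m)(1-1/\rho)}=CR^{-\gamma}$.

Finally, the partial sums of the series are $\kappa_j*V_\sharp(g\mu)$. They converge to $V_\sharp(g\mu)$ as distributions, which identifies the sum. □

The next lemma is known, see Lions and Villani [1995]. We include a proof by maximal functions, in the manner of Maz'ya and Shaposhnikova [1999].

**Lemma A.2.** *If $1<p<\infty$ and $0\le f\in W^{2,p}(\mathbb R^m)$, then $\big\||\nabla f|^2/f\big\|_{L^p}\le C\|\nabla^2f\|_{L^p}$.*

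*Proof.* Restrict $f$ to a line parallel to a coordinate axis. For almost every such line, the restriction lies in $W^{2,p}(\mathbb R)$. Let $\mathcal M$ be the uncentered maximal operator on the line. Taylor's formula gives

$$0\le f(y+t)\le f(y)+tf'(y)+t^2\mathcal Mf''(y)\quad\text{for all }t\in\mathbb R.$$

Therefore $f'(y)^2\le4f(y)\mathcal Mf''(y)$. Apply the Hardy–Littlewood maximal inequality, integrate over the lines, and sum over the axes. □

**Lemma A.3.** *If $\mu\in\mathcal P(s,r,K)$ and $g\in L^q(\mu)$, then*

$$\Big\|\,\omega\,\frac{|\nabla f[g\mu]|^2}{f[\mu]}\Big\|_\rho\le C\|g\|^2_{L^q(\mu)}.$$

*Proof.* We may assume $g\ge0$ and $\|g\|_{L^q(\mu)}=1$. For $i,j\ge0$, let

$$A_{ij}=\{2^i\le1+g<2^{i+1},\ 2^j\le1+|z|<2^{j+1}\},\qquad F_{ij}=f[2^{-i-1}g1_{A_{ij}}\mu].$$

Then $F_{ij}\ge0$ and $\sum F_{ij}\le f[\mu]$. By Lemma A.1, $\nabla f[g\mu]=\sum2^{i+1}\nabla F_{ij}$ in $L^\rho(\lambda)$. The Cauchy–Schwarz inequality gives

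$$\frac{|\nabla f[g\mu]|^2}{f[\mu]}\le\sum_{i,j}4^{i+1}\frac{|\nabla F_{ij}|^2}{F_{ij}}. \tag{A.3}$$

The function $F_{ij}$ vanishes where $1+|y|>2^{j+1}$. By Lemmas A.1 and A.2, the norm in the statement is therefore at most

$$C\sum_{i,j}4^i2^{jb}\mu(A_{ij})^{1/\rho}.$$

Markov's inequality gives $\mu(A_{ij})\le C\min(2^{-iq},2^{-jr})$. By (A.1), we can write $1/\rho=t_1+t_2$ with $t_1>2/q$ and $t_2>b/r$. Then $\mu(A_{ij})^{1/\rho}\le C2^{-iqt_1-jrt_2}$, and the sum converges. □

The last lemma is a form of the shortening principle. The averaged Hessian in its proof also appears in Gutiérrez and Montanari [2022].

**Lemma A.4.** *Let $\mu,\nu\in\mathcal P(s,r,K)$ with $\mathcal W_q(\mu,\nu)<\infty$, and let $(X_0,X_1)$ be an optimal coupling. For $\tau\in[0,1]$, the law $\pi_\tau$ of $X_\tau=(1-\tau)X_0+\tau X_1$ belongs to $\mathcal P(s,r,CK)$.*

*Proof.* The moment bound follows from convexity. Let $(x_0,x_1)$ and $(x_0+u,x_1+v)$ be distinct points in the support of the coupling. Put $F(a,t)=|x_1+tv-x_0-au|^q$. The support of an optimal coupling is cyclically monotone, so

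$$F(1,1)+F(0,0)\le F(1,0)+F(0,1).$$

Integrating $\partial_a\partial_tF$ over $[0,1]^2$ gives $u^\top Av\ge0$, where $A$ is the average of the Hessian of $|\cdot|^q$ at the points $x_1+tv-x_0-au$.

The Hessian at $x$ has eigenvalues between $q|x|^{q-2}$ and $q(q-1)|x|^{q-2}$. Thus $\bar aI\preceq A\preceq(q-1)\bar aI$ for some $\bar a>0$. Expanding the quadratic form $A$ at $(1-\tau)u+\tau v$ yields

$$\sqrt{q-1}\,|(1-\tau)u+\tau v|\ge\max\{(1-\tau)|u|,\ \tau|v|\}.$$

If $\tau\le1/2$, the event that $X_\tau$ lies in a given ball of radius $\varepsilon$ therefore confines $X_0$ to a ball of radius $4\sqrt{q-1}\,\varepsilon$. If $\tau\ge1/2$, the same holds for $X_1$. This proves (2.1) for $\pi_\tau$. □

### A.2 Proof of Theorem 3.1

Part (i) follows from Lemma A.3 with $g=1$ and (A.2). The integrability of $\nabla f[\mu]$ follows from the same bound by the Cauchy–Schwarz inequality.

For (ii), assume $\delta=\mathcal W_q(\mu,\nu)<\infty$. Use the coupling in Lemma A.4, and put

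$$W=X_1-X_0,\qquad P_j(\tau)=f_j[\pi_\tau]=\mathbb E\,\eta_j(y-VX_\tau).$$

Let $g_{i,\tau}(z)=\mathbb E[W_i\mid X_\tau=z]$ and $g_{ii',\tau}(z)=\mathbb E[W_iW_{i'}\mid X_\tau=z]$. Differentiating in $\tau$ gives

$$P_j'(\tau)=-\sum_{a,i}V_{ai}\,\partial_af_j[g_{i,\tau}\pi_\tau],\qquad
P_j''(\tau)=\sum_{a,a',i,i'}V_{ai}V_{a'i'}\,\partial_a\partial_{a'}f_j[g_{ii',\tau}\pi_\tau]. \tag{A.4}$$

Since $2\rho<q$, Jensen's inequality and Lemmas A.1 and A.4 give

$$\|P_j^{(l)}(\tau)\|_\rho\le C2^{-\gamma j}\delta^l,\qquad l=0,1,2,\quad\tau\in[0,1]. \tag{A.5}$$

Hence, for $\lambda$-almost every $(V,y)$, the series $P=\sum_jP_j$ converges in $W^{2,1}(0,1)$, and so in $C^1[0,1]$. For each $\tau$, almost everywhere,

$$P(\tau)=f[\pi_\tau]\ge0,\qquad P'(\tau)=-\sum_{a,i}V_{ai}\,\partial_af[g_{i,\tau}\pi_\tau].$$

Any nonnegative absolutely continuous function $P$ on $[0,1]$ satisfies

$$\big(\sqrt{P(1)}-\sqrt{P(0)}\big)^2\le\frac14\int_0^1\frac{P'(\tau)^2}{P(\tau)}\,d\tau. \tag{A.6}$$

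To see this, differentiate $\sqrt{P+\varepsilon}$, apply the Cauchy–Schwarz inequality, and let $\varepsilon\downarrow0$. Since $\|g_{i,\tau}\|_{L^q(\pi_\tau)}\le\delta$, Lemma A.3 and Minkowski's inequality now give

$$\Big\|\,\omega\big(\sqrt{f[\nu]}-\sqrt{f[\mu]}\big)^2\Big\|_\rho\le C\,\mathcal W_q^2(\mu,\nu). \tag{A.7}$$

The Hellinger bound follows from (A.2), and the JS bound then follows from (3.1). □

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

The Lipschitz property is immediate from Theorem 3.1. By Rademacher's theorem for maps from a Euclidean space to a Hilbert space, $\psi\mapsto\sqrt{p_\psi}$ is Fréchet differentiable at almost every interior point. Its derivative vanishes almost everywhere on $\{p_\psi=0\}$, because $\sqrt{p_{\psi\pm h}}\ge0$. This proves (i).

For (ii), take $h_n\to0$ with $t_n=|h_n|>0$ and $h_n/t_n\to e$. Write $p_0=p_{\psi_0}$ and $p_n=p_{\psi_0+h_n}$. Apply the construction in Section A.2 to $\mu_{\psi_0}$ and $\mu_{\psi_0+h_n}$, so that $\delta\le Kt_n$. We suppress the dependence of $W$ and $P_j$ on $n$. Below, convergence in measure means convergence on each set of finite $\lambda$-measure.

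**Step 1: the derivative of the density.** The function $z\mapsto\eta_j(y-Vz)$ belongs to $C_b^\infty$. By Assumption 2.3, $\psi\mapsto f_j[\mu_\psi](V,y)$ has a gradient $D_j(V,y)$ at $\psi_0$. Thus, pointwise,

$$\frac{P_j(1)-P_j(0)}{t_n}\to e^\top D_j.$$

By (A.5), the left side has $L^\rho$ norm at most $C2^{-\gamma j}$. Fatou's lemma, applied along the coordinate directions, gives $\|D_j\|_\rho\le C2^{-\gamma j}$. Put $D=\sum_jD_j$. The finite sums converge pointwise and the tails are uniformly small in $L^\rho$. Hence $(p_n-p_0)/t_n\to e^\top D$ in measure.

**Step 2: the mass outside the old support.** Let $\mathcal N=\{p_0=0\}$. For $g\in L^\rho(\mu_{\psi_0})$, absolute continuity implies that $f[g\mu_{\psi_0}]$ vanishes almost everywhere on $\mathcal N$. Its first and second derivatives then vanish almost everywhere on $\mathcal N$ as well. By (A.4), so do $\sum_jP_j'(0)$ and $\sum_jP_j''(0)$. Therefore, on $\mathcal N$,

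$$p_n=\sum_jR_j,\qquad R_j=P_j(1)-P_j(0)-P_j'(0)-\tfrac12P_j''(0).$$

By (A.5), $\|R_j\|_\rho\le C2^{-\gamma j}t_n^2$. For fixed $j$, Taylor's formula for $\eta_j$ gives

$$\sup_{V,y}|R_j|\le C_j\,\mathbb E\min(|W|^2,|W|^3)\le C_j\,\delta^{\min(q,3)}=o(t_n^2).$$

It follows that $p_n/t_n^2\to0$ in measure on $\mathcal N$.

**Step 3: convergence in $L^2$.** Let $\ell=(D/p_0)1\{p_0>0\}$. By Steps 1 and 2,

$$\frac{\sqrt{p_n}-\sqrt{p_0}}{t_n}\to\tfrac12\,e^\top\ell\,\sqrt{p_0}\quad\text{in measure}.$$

By (A.7) and the first inequality in (A.2), the squares of the left side are uniformly integrable. Their integrals over $\{|y|>R\}$ also tend to zero as $R\to\infty$, uniformly in $n$. Vitali's theorem gives convergence in $L^2(\lambda)$. Every sequence $h_n\to0$ has a subsequence of the form considered, and $\ell$ does not depend on the sequence. This proves DQM.

In particular, $(\sqrt{p_n}-\sqrt{p_0})^2/t_n^2\to(e^\top\ell)^2p_0/4$ in $L^1(\lambda)$. The factor $w(p_n,p_0)$ in (3.1) is bounded and tends to $1/2$ in measure on $\{p_0>0\}$. The expansion of $\mathcal{SJS}$ follows. □

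### B.2 Proof of Theorem 5.2

We use two properties of $J$. First, $J(A_\sharp\sigma)\le\|A^{-1}\|^2J(\sigma)$ for an invertible matrix $A$. Second, $J(\sum_n\sigma_n)\le\sum_nJ(\sigma_n)$ when the total mass is finite, by the Cauchy–Schwarz inequality. Write $\sigma_{\min}$ for the smallest singular value of a matrix.

**Lemma B.1.** *Under Condition 5.1, every measure $0\le\nu\le\mu_\psi$ satisfies*

$$\int J(V_\sharp\nu)\,d\varsigma\le C\,\nu(\mathbb R^d)^{1/2}.$$

*Proof.* **Step 1: flat pieces.** Let $\sigma$ be a measure on $\mathbb R^k$ with density $\varrho\in L^2$, whose support has diameter at most $l$. For $\Gamma\in[-1,1]^{m\times4}$, let $f_\Gamma$ be the density of $(I_m,\Gamma)_\sharp\sigma$. Its Fourier transform is $\hat\varrho(\xi,\Gamma^\top\xi)$. The image of $d\Gamma$ under $\Gamma\mapsto\Gamma^\top\xi\in\mathbb R^4$ has density at most $C|\xi|^{-4}$. By Plancherel's theorem,

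$$\int\|\nabla^2f_\Gamma\|_{L^2}^2\,d\Gamma\le C\iint|\xi|^4|\hat\varrho(\xi,\Gamma^\top\xi)|^2\,d\Gamma\,d\xi\le C\|\varrho\|_{L^2}^2.$$

The support of $f_\Gamma$ has volume at most $Cl^m$. Lemma A.2 with $p=2$ and the Cauchy–Schwarz inequality give

$$\int J\big((I_m,\Gamma)_\sharp\sigma\big)\,d\Gamma\le Cl^{m/2}\|\varrho\|_{L^2}. \tag{B.1}$$

**Step 2: a decomposition that depends on the projection.** By subadditivity and rotation invariance, we may assume that $\nu$ is the image under $x\mapsto(x,G(x))$ of a density $\varrho\le K$ on $[-K,K]^k$.

Let $U=(U_1,U_2)$ be uniform on the $m\times d$ matrices of operator norm at most one, where $U_1$ has $k$ columns. Then $V=(UU^\top)^{-1/2}U$ has law $\varsigma$, and $J(V_\sharp\nu)\le J(U_\sharp\nu)$. It suffices to bound $\int J(U_\sharp\nu)\,dU$.

Put $M(x)=U_1+U_2DG(x)$ and $\Lambda=2K\sqrt{k(1+4m)}$. Call a dyadic cube $Q$, with center $x_Q$ and side $l\le1$, *admissible* if $\sigma_{\min}(M(x_Q))\ge\Lambda l$. By Fubini's theorem, for almost every $U$ the matrix $M(x)$ has full rank at almost every $x$. The maximal admissible cubes then partition $\mathbb R^k$ up to a null set. Each of them satisfies

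$$\Lambda l\le\sigma_{\min}(M(x_Q))\le Cl. \tag{B.2}$$

For $l<1$, the upper bound holds because the parent cube is not admissible. For $l=1$, it holds because $M$ is bounded.

Let $\nu_Q$ be the part of $\nu$ above $Q$, and let $a_Q$ be its mass. Subadditivity gives

$$\int J(U_\sharp\nu)\,dU\le\sum_Q\int1\{\text{(B.2) holds}\}\,J(U_\sharp\nu_Q)\,dU, \tag{B.3}$$

where the sum is over all dyadic cubes of side at most one.

**Step 3: one cube.** Fix $Q$ and $U_2$, and change variables from $U_1$ to $M=M(x_Q)$. This is a translation, and $M$ ranges over a bounded set. Split that set according to which $m\times m$ minor is largest in absolute value. After permuting coordinates, Cramer's rule gives

$$M=M_1(I_m,\Gamma),\qquad\Gamma\in[-1,1]^{m\times4},\qquad dM=|\det M_1|^4\,dM_1\,d\Gamma.$$

By (B.2), $\Lambda l/\sqrt{1+4m}\le\sigma_{\min}(M_1)\le Cl$. For such bounded matrices, $|\det M_1|\le Cl$. Moreover, some row of $M_1$ lies within $Cl$ of the span of the others, so these matrices have total volume at most $Cl$. The integral of $|\det M_1|^4$ over them is therefore at most $Cl^5$.

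On $Q$, we have $U(x,G(x))=\text{const}+Mx+R(x)$, where

$$R(x)=U_2\{G(x)-G(x_Q)-DG(x_Q)(x-x_Q)\}$$

has Lipschitz constant at most $K\sqrt k\,l$. Thus

$$U(x,G(x))=\text{const}+M_1(I_m,\Gamma)\Phi(x),\qquad\Phi(x)=x+(M_1^{-1}R(x),0).$$

The map $\Phi$ does not depend on $\Gamma$. By the choice of $\Lambda$, $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz on $Q$. Hence the image of $\varrho1_Q\,dx$ under $\Phi$ has support of diameter at most $Cl$, and a density with $L^2$ norm at most $Ca_Q^{1/2}$. By (B.1) and $\|M_1^{-1}\|\le C/l$, the term for $Q$ in (B.3) is at most

$$C\,l^5\cdot l^{-2}\cdot l^{m/2}a_Q^{1/2}.$$

**Step 4: summation.** At most $Cl^{-k}$ cubes of side $l$ meet $[-K,K]^k$. Over these cubes, $\sum a_Q^{1/2}\le Cl^{-k/2}\nu(\mathbb R^d)^{1/2}$. Since $k=m+4$, they contribute at most $Cl\,\nu(\mathbb R^d)^{1/2}$ to (B.3). Summing over $l=1,\frac12,\frac14,\dots$ proves the lemma. □

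We now prove the theorem. Let $g\ge0$ with $\|g\|_{L^q(\mu_\psi)}=1$. Repeat the decomposition leading to (A.3), using only the sets $A_i=\{2^i\le1+g<2^{i+1}\}$. By Lemma B.1,

$$\int\frac{|\nabla F_i|^2}{F_i}\,d\lambda\le C2^{-iq/2},\qquad\text{and hence}\qquad\|\nabla F_i\|_1\le C2^{-3iq/4}.$$

Since $q>4$, the series $\sum2^{i+1}\nabla F_i$ converges in $L^1(\lambda)$, and the right side of (A.3) is integrable. For every $g\in L^q(\mu_\psi)$, we obtain

$$\|\nabla f[g\mu_\psi]\|_1^2+\int\frac{|\nabla f[g\mu_\psi]|^2}{p_\psi}\,d\lambda\le C\|g\|_{L^q(\mu_\psi)}^2. \tag{B.4}$$

Let $\psi,\psi+h\in\Psi$ and $\pi_\tau=\mu_{\psi+\tau h}$. This curve is $K|h|$-Lipschitz in $\mathcal W_q$. By Theorem 8.3.1 of Ambrosio et al. [2008], there is a Borel vector field $v_\tau$ such that $\partial_\tau\pi_\tau+\operatorname{div}(v_\tau\pi_\tau)=0$ in distributions, with $\|v_\tau\|_{L^q(\pi_\tau)}\le K|h|$ for almost every $\tau$.

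Since $v_\tau$ is integrable, a cutoff argument permits test functions of the form $\varphi(\tau,Vz)$. For $P(\tau)=f[\pi_\tau]$, this gives

$$\partial_\tau P=-\sum_{a,i}V_{ai}\,\partial_af[v_{i,\tau}\pi_\tau].$$

By (B.4), the right side is integrable with respect to $d\tau\,d\lambda$. Thus $P$ has a version that is absolutely continuous in $\tau$ for almost every $(V,y)$. Weak continuity of $\pi_\tau$ identifies its endpoint values as $p_\psi$ and $p_{\psi+h}$.

Inequalities (A.6) and (B.4) give $\mathcal{SH}(\mu_\psi,\mu_{\psi+h})\le C|h|$. DQM almost everywhere follows as in Section B.1. □

### B.3 Proof of Theorem 5.3

**Step 1: the information matrix is nonsingular.** Suppose $e^\top\mathcal Ie=0$ for some $e\neq0$. Let $\phi_\psi$ be the characteristic function of $\mu_\psi$, and put $\chi_t=(\phi_{\psi_0+te}-\phi_{\psi_0})/t$. By Assumption 2.3, $\chi_t$ converges pointwise to a function $\chi$ as $t\downarrow0$. For an optimal coupling $(Z,Z')$,

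$$|\nabla\chi_t(\zeta)|\le\frac Ct\,\mathbb E\Big[\{1+|\zeta|(|Z|+|Z'|)\}\,|Z-Z'|\Big]\le C(1+|\zeta|).$$

Hence $\chi$ is continuous. For each $\xi\in\mathbb R^m$,

$$\int|\chi_t(V^\top\xi)|\,d\varsigma\le\frac{\|p_{\psi_0+te}-p_{\psi_0}\|_1}{t}\le\frac{2\,\mathcal{SH}(\mu_{\psi_0+te},\mu_{\psi_0})}{t}\to0 .$$

Fatou's lemma and continuity give $\chi\equiv0$, which contradicts Assumption 5.1.

**Step 2: uniformly consistent tests exist.** If $p_\psi=p_{\psi_0}$ almost everywhere, then $\phi_\psi=\phi_{\psi_0}$, and so $\psi=\psi_0$. The sliced laws are continuous in total variation, and $\Psi$ is compact. For each $\varepsilon>0$, their Kolmogorov distance from the true sliced law is therefore bounded away from zero on $\{|\psi-\psi_0|\ge\varepsilon\}$. The Glivenko–Cantelli theorem holds uniformly over distributions on a Euclidean space. Hence a Kolmogorov–Smirnov test of $\psi_0$ against this set is uniformly consistent.

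**Step 3: conclusion.** DQM implies (i), by Theorem 7.2 of van der Vaart [1998]. Theorem 10.1 of the same book gives (ii) under four conditions: DQM, nonsingular information, the tests in Step 2, and a prior density that is continuous and positive at $\psi_0$. All four hold.

Let $z_\alpha$ be the standard normal $\alpha$-quantile. By (ii), the posterior $\alpha$-quantile of $\sqrt T\,c^\top(\psi-\psi_0)$ equals

$$c^\top\mathcal I^{-1}\Delta_T+z_\alpha\,(c^\top\mathcal I^{-1}c)^{1/2}+o_p(1).$$

Since $\Delta_T\xrightarrow{d}N(0,\mathcal I)$, part (iii) follows. □

## C Proofs in Section 6

### C.1 Proof of Corollary 6.1

A ball in $\mathbb R^{dB}$ is contained in a product of $B$ balls of the same radius. Thus $\mu_\psi^{\otimes B}$ satisfies (2.1) with exponent $sB$. Its moments are bounded, and product couplings give Assumption 2.2. Condition 3.1 holds with $q=4$ and $r>4m$, because $sB-m\ge5$. Assumption 5.1 is inherited from the first observation in the block.

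For Assumption 2.3, let $\varphi\in C_b^\infty(\mathbb R^{dB})$ and $\psi=\psi_0+h$. Define $\varphi_{i,\psi}$ by integrating the first $i-1$ arguments of $\varphi$ against $\mu_\psi$ and the last $B-i$ against $\mu_{\psi_0}$. Then

$$\int\varphi\,d\big(\mu_\psi^{\otimes B}-\mu_{\psi_0}^{\otimes B}\big)=\sum_{i=1}^B\int\varphi_{i,\psi}\,d(\mu_\psi-\mu_{\psi_0}).$$

By Assumption 2.2, $\varphi_{i,\psi}-\varphi_{i,\psi_0}$ has Lipschitz constant $O(|h|)$. Replacing $\varphi_{i,\psi}$ by $\varphi_{i,\psi_0}\in C_b^\infty$ therefore changes the sum by $O(|h|^2)$. Assumption 2.3 for the original model now applies to each term. □

### C.2 Proof of Theorem 6.1

Fix $\varphi\in C_b^\infty(\mathbb R^d)$. Constants in this proof may depend on $\varphi$ but not on $B$. For $z\in\mathbb R^{dB}$, let $S(z)=\sum_{i=1}^B\varphi(z_i)$. Then $|\nabla S|\le C\sqrt B$, and $\nabla^2S$ has operator norm at most $C$.

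The matrix $\Pi=I-V^\top V$ is a uniformly distributed orthogonal projection of rank five. For fixed $x\in\mathbb R^{dB}$,

$$\mathbb E|\Pi x|^2=\frac{5|x|^2}{dB},\qquad\mathbb E|\Pi x|^4\le\frac{35|x|^4}{(dB)^2}. \tag{C.1}$$

Let $\mathbf Z$ be a block, and put $\widetilde S=S(\mathbf Z-\Pi\mathbf Z)=S(V^\top V\mathbf Z)$. This is a bounded function of the sliced observation $(V,V\mathbf Z)$.

**Step 1: the variance of $\widetilde S$.** By Taylor's formula,

$$|\widetilde S-S(\mathbf Z)|\le|\Pi\nabla S(\mathbf Z)|\,|\Pi\mathbf Z|+C|\Pi\mathbf Z|^2.$$

Since $\mathbb E|\mathbf Z|^4\le CB^2$, the right side is bounded in $L^2$ by (C.1). Therefore

$$\operatorname{Var}_{\psi_0}\widetilde S=B\operatorname{Var}_{\psi_0}\varphi(Z)+O(\sqrt B).$$

**Step 2: the derivative of its mean.** Put $R(z)=\mathbb E\,S(z-\Pi z)-S(z)$. Then

$$\nabla R(z)=\mathbb E\big[(I-\Pi)\{\nabla S(z-\Pi z)-\nabla S(z)\}-\Pi\nabla S(z)\big].$$

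By (C.1), $|\nabla R(z)|\le C(1+|z|/\sqrt B)$. Couple the blocks under $\psi_0$ and $\psi_0+h$ by a product of optimal couplings. Then $\mathbb E|\mathbf Z-\mathbf Z'|^2\le CB|h|^2$, and the Cauchy–Schwarz inequality gives

$$|\mathbb E\,R(\mathbf Z')-\mathbb E\,R(\mathbf Z)|\le C\sqrt B\,|h|.$$

Let $\ell_B$ be the score of a sliced block. By DQM, the mean of the bounded statistic $\widetilde S$ has gradient $\operatorname{Cov}(\widetilde S,\ell_B)$ at $\psi_0$. That mean equals $B\int\varphi\,d\mu_\psi+\mathbb E_\psi R(\mathbf Z)$. Hence

$$\operatorname{Cov}(\widetilde S,\ell_B)=B\,c_B,\qquad c_B=\dot\mu(\varphi)+O(B^{-1/2}).$$

**Step 3: the information inequality.** Projecting $\widetilde S$ on $\ell_B$ gives $B^2c_B^\top\mathcal I_B^{-1}c_B\le\operatorname{Var}_{\psi_0}\widetilde S$. By Step 1,

$$c_B^\top\Omega_Bc_B\le\operatorname{Var}_{\psi_0}\varphi(Z)+O(B^{-1/2}). \tag{C.2}$$

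By Assumption 5.1, there are $\varphi_1,\dots,\varphi_{d_\psi}\in C_b^\infty$ such that $\dot\mu(\varphi_i)$ is the $i$th unit vector. Applying (C.2) to each of them shows that $\Omega_B$ stays bounded as $B\to\infty$. We may therefore replace $c_B$ by $\dot\mu(\varphi)$ in (C.2). Taking the upper limit in $B$, and then the infimum over $\varphi$ with $\dot\mu(\varphi)=c$, proves (i).

**Step 4: regular models.** Let $\ell_0$ be the score of the original model. Slicing does not increase the Hellinger distance, so $\mathcal I_B\preceq B\mathcal I_0$. Thus $\mathcal I_0$ is nonsingular and $\Omega_B\succeq\mathcal I_0^{-1}$.

For the reverse bound, note that $\dot\mu(\varphi)=\mathbb E[\varphi\ell_0]$. Choose $\varphi^{(n)}\in C_b^\infty$ converging to $c^\top\mathcal I_0^{-1}\ell_0$ in $L^2(\mu_{\psi_0})$. Then $\dot\mu(\varphi^{(n)})\to c$. Adding vanishing multiples of $\varphi_1,\dots,\varphi_{d_\psi}$ makes this gradient exactly $c$. Hence $\sigma^2(c)\le c^\top\mathcal I_0^{-1}c$. Together with (i), this gives $c^\top\Omega_Bc\to c^\top\mathcal I_0^{-1}c$ for every $c$, which proves (ii). □
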